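# The Convergence Rate of the Method of Centers of Gravity Is Asymptotically Sharp in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin's method of centers of gravity retains less than a fraction $1-1/e$ of the volume at each step, and Goffin's theory converts this into the rate $(1-1/e)^{1/n}$ for function values. We show that no smaller constant is valid in all dimensions, even on average over an infinite run. For every large $n$ there is a polytope in $R^n$ from which a cut through the center of gravity retains a piece similar to the whole. This piece has a fraction $\rho_n\ge 1-1/e-n^{-\kappa}$ of the volume, where $\kappa>0$ is an absolute constant. Started from this polytope and applied to the maximum norm, the method converges at exactly the rate $\rho_n^{1/n}$.

From any starting convex body of large dimension $n$, cuts through the centers of gravity can be chosen so that all but finitely many retain the fraction $\rho_{n-1}$ of the volume.

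**Keywords:** Method of centers of gravity, Grünbaum's inequality, lower bounds, convex programming, volumes.

## 1. Introduction

The method of centers of gravity, due to Levin [7] and Newman [10], maintains a convex body that contains a solution and cuts it repeatedly through its center of gravity. By Grünbaum's inequality [5], each cut retains at most the fraction
$$\tilde c_n=1-\Big(\frac n{n+1}\Big)^n<1-\frac1e$$
of the volume.

Goffin [3] derived rates for function values from the decrease of volumes, both for the ellipsoid method and for Levin's method. For the latter, the rate is $\tilde c_n^{1/n}$ on a general convex function. It improves to $\tilde c_n^{\alpha/(n-s)}$ if the optimal set has dimension $s$ and is interior to the starting body, and the function grows at most like the power $\alpha$ of the distance to that set.

These estimates charge every step with the worst possible ratio, which looks wasteful. The ratio $\tilde c_n$ occurs only when a cone is cut parallel to its base, and the frustum that remains is no longer a cone. One might therefore expect a smaller constant over a long run. Zhou [12, §5.2.1] has recently raised the corresponding question for the method of inscribed ellipsoids.

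The best lower bound for the long-run ratio that we know of is $1/2$, obtained by always keeping the larger piece. This argument goes back to the complexity theory of Nemirovskii and Yudin [9], and Basu and Oertel [2, Theorem 6] prove it for a general class of cutting plane methods. It leaves the worst-case number of steps of Levin's method between about $1.44\,n\log(1/\varepsilon)$ and $2.18\,n\log(1/\varepsilon)$.

Section 2 shows that the upper constant is the correct one as $n\to\infty$. In every sufficiently large dimension there is a starting polytope from which the method, applied to the maximum norm, reproduces the same shape forever, with a volume ratio of at least $1-1/e-n^{-\kappa}$. The refined rate $\tilde c_n^{\alpha/(n-s)}$ is then sharp in the same sense as $n-s\to\infty$, if the optimal set is allowed to meet the boundary of the starting body.

These bounds on function values use a special starting polytope, which has the minimizer of the norm at a vertex. From an arbitrary starting body, such as a ball, we obtain the same constant for volumes, for inradii, and for finding a point with a separation oracle. We do not know whether it also holds for function values from a ball. All results concern Levin's method with its usual central cuts. The threshold on the dimension is very large, and we have not tried to reduce it.

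Section 3 constructs the polytope. It is the intersection of a box whose sides form a geometric progression with a cone that is invariant under cyclic shifts. The cone makes the coordinate with the longest side almost exponentially distributed, which is the limiting extremal case of Grünbaum's inequality. After that side is cut, the next coordinate takes its place.

Section 4 collects the one-dimensional estimates used in the construction.

Three devices are borrowed. A log-concave density is approximated by a marginal of a convex body, as in [1]. A parameter is varied logarithmically so that a large change has a small quadratic cost, as in the theory of two-dimensional spin systems [8]. Centers of gravity of truncated cones are located through the characteristic function of a cone [11].

## 2. General lower bounds

A convex body is a compact convex set with nonempty interior. Its volume is $V[A]$ and its inradius is $r(A)$. For a convex function $f$ on $R^n$, the minimum value is $f^*$ and the set of minimizers is $S^*$. Coordinates are numbered from $0$, logarithms are natural, and $t_+=\max(t,0)$.

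**The method of centers of gravity:**

*Step 1.* Choose a convex body $A_0$ that meets $S^*$, and set $k=0$.

*Step 2.* Let $x^{(k)}$ be the center of gravity of $A_k$, and take $g^{(k)}\in\partial f(x^{(k)})$. Stop if $g^{(k)}=0$.

*Step 3.* Put $A_{k+1}=\{x\in A_k:(g^{(k)},x-x^{(k)})\le0\}$, increase $k$ by one, and return to Step 2.

The operation in Step 3, with any nonzero normal, will be called a *central cut*. Grünbaum's inequality gives $V[A_k]\le\tilde c_n^{\,k}V[A_0]$, and Goffin's general bound is
$$\min_{j\le k}f(x^{(j)})-f^*\le\Big(\max_{A_0}f-f^*\Big)\,\tilde c_n^{\,k/n}.\tag{2.1}$$

The lower bounds of this section rest on the following theorem, which is proved in Section 3.

**Theorem 2.1:** There are absolute constants $\kappa>0$ and $n_0$ with the following property. For every $n\ge n_0$ there exist an $n$-dimensional polytope $A\subset[-1,1]^n$ containing $0$, a permutation matrix $\Pi$, and numbers $q\in(1/2,1)$ and $\lambda\in(0,1)$ such that:

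i) the center of gravity $\bar x$ of $A$ satisfies $\bar x_0=q$ and $|\bar x_i|<q$ for $i\ne0$;

ii) $A\cap\{x:x_0\le q\}=\lambda\Pi A$;

iii) $\rho_n:=\lambda^n\ge1-1/e-n^{-\kappa}$.

**Theorem 2.2:** Let $n\ge n_0$, $f(x)=\|x\|_\infty$ and $A_0=A$. Then $f$ is differentiable at every iterate, so the run is unique. For all $k\ge0$,
$$V[A_k]=\rho_n^k\,V[A_0],\qquad \min_{j\le k}f(x^{(j)})-f^*=q\rho_n^{k/n}\ge\frac12\Big(\max_{A_0}f-f^*\Big)\rho_n^{k/n}.$$
In particular, $\tilde c_n$ cannot be replaced in (2.1) by a fixed number smaller than $1-1/e$, even if the bound is multiplied by a factor depending on $n$, $f$ and $A_0$.

*Proof:* By Theorem 2.1 i), $f(x)=x_0$ near $\bar x$. Hence $A_1=\lambda\Pi A$ by ii). The function $f$ is positively homogeneous and invariant under $\Pi$, so induction gives $A_k=(\lambda\Pi)^kA$ and $x^{(k)}=(\lambda\Pi)^k\bar x$. Finally, $f^*=0$ and $f\le1$ on $A$. Q.E.D.

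The same polytope accounts for the dependence on the growth of $f$ and on the dimension of the optimal set. We include the upper bound, by Goffin's volume argument, since our optimal set is not interior to $A_0$.

**Corollary 2.3:** Let $\alpha\ge1$ and $0\le s<n$. Suppose that $f-f^*\le\Lambda\operatorname{dist}(\cdot,S^*)^\alpha$ and $\dim(S^*\cap A_0)=s$. Then, as $k\to\infty$,
$$\min_{j\le k}f(x^{(j)})-f^*=O\big(\tilde c_n^{\,\alpha k/(n-s)}\big).$$
If $n-s\ge n_0$, there is such a pair $(f,A_0)$ for which the left side equals $q^\alpha\rho_{n-s}^{\,\alpha k/(n-s)}$ for every $k$.

*Proof:* Choose an $n$-simplex in $A_0$ with $s+1$ vertices in $S^*$. Contract its other vertices toward one of these by a factor $t\le1$. The new simplex has volume proportional to $t^{n-s}$, and $f-f^*=O(t^\alpha)$ on it. If its volume exceeds $\tilde c_n^{\,k}V[A_0]$, then one of its points has been cut off at some step $j<k$. That point has a larger value than $x^{(j)}$, which gives the upper bound.

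For the example, take $A\subset R^{n-s}$ from Theorem 2.1, $A_0=A\times[-1,1]^s$, and $f(x,u)=\|x\|_\infty^\alpha$. The cuts are those of Theorem 2.2. Q.E.D.

When $\alpha=2$, a Lipschitz gradient does not improve this rate. Replace $\|x\|_\infty^2$ by its Moreau envelope $\min_v\{\|v\|_\infty^2+\delta^{-1}\|x-v\|_2^2\}$, which is convex and has a Lipschitz gradient. It equals $x_i^2/(1+\delta)$ wherever $|x_i|/(1+\delta)$ exceeds the absolute values of the other coordinates. For small $\delta>0$ the run is therefore unchanged.

We now turn to an arbitrary starting body. A pyramid is the convex hull of an $(n-1)$-dimensional polytope, its base, and a point outside the hyperplane of the base.

**Lemma 2.4:** Let $n\ge2$, let $A_0\subset R^n$ be a convex body, and let $B$ be a polytope of dimension $n-1$. Finitely many central cuts transform $A_0$ into a pyramid whose base is affinely equivalent to $B$.

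*Proof:* Place the origin in the interior of $A_0$. We first make $n$ cuts through the origin with linearly independent normals $g_1,\dots,g_n$. The first cut exists because $n\ge2$. After $j$ cuts, $1\le j<n$, the center of gravity $x$ satisfies $(g_1,x)<0$. Thus $x^\perp$ meets the span of $g_1,\dots,g_j$ in dimension $j-1<n-1$, and we may take $g_{j+1}\in x^\perp$ outside that span.

The body now coincides near the origin with a pointed polyhedral cone $D$, which we call its local cone. By convexity the body is contained in $D$. Let $D^+$ be the open cone of vectors $\theta$ with $(\theta,x)>0$ on $D\setminus\{0\}$. Two operations are available.

(a) *For any $\theta\in D^+$, the body can be reduced to $D\cap\{(\theta,x)\le t\}$ for some $t>0$.*

Cut repeatedly with normal $\theta$. The levels of the cuts are positive, and they tend to zero because the volumes do. After finitely many cuts, only the part where the body coincides with $D$ remains.

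(b) *If $(g,\cdot)$ takes both signs on $D$, the local cone can be changed to $D\cap\{(g,x)\le0\}$.*

Take a line of direction $g$ that meets $D^+$. It meets $D^+$ in a bounded open segment. On this segment consider
$$Z(\theta)=\int_De^{-(\theta,x)}\,dx .$$
At each endpoint, $(\theta,\cdot)$ vanishes on a ray of $D$ and the integral diverges. By Fatou's lemma $Z$ tends to infinity at both ends, so it has a minimum at some $\theta$ in the segment. At this point
$$0=\int_D(g,x)e^{-(\theta,x)}dx=(n+1)!\int_{D\cap\{(\theta,x)\le1\}}(g,x)\,dx .$$
Apply (a) with this $\theta$. The center of gravity then lies on $(g,x)=0$, and the desired cut is central.

The cone over $B\times\{1\}$ has an invertible linear image $D'\subset D$, obtained by contracting it toward an interior ray of $D$. Go through the facet inequalities of $D'$, applying (b) to each one that the current local cone does not already satisfy. The local cone becomes $D'$. A last application of (a) gives the pyramid. Q.E.D.

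**Theorem 2.5:** Let $n>n_0$, and let $A_0\subset R^n$ be any convex body. There is an infinite sequence of central cuts such that
$$V[A_{k+1}]=\rho_{n-1}V[A_k]\quad\text{for all large }k,\qquad r(A_k)\ge c(A_0)\,\rho_{n-1}^{\,k/(n-1)}\quad\text{for all }k,$$
where $c(A_0)>0$.

Suppose the method is used to find a point of an unknown ball of radius $\varepsilon$ in $A_0$, with an oracle that may return any separating hyperplane through the query point. As $\varepsilon\to0$, the worst-case number of steps lies between
$$\frac{(n-1)\log(1/\varepsilon)}{\log(1/\rho_{n-1})}-O(1)\qquad\text{and}\qquad\frac{n\log(1/\varepsilon)}{\log(1/\tilde c_n)}+O(1),$$
where the terms $O(1)$ depend on $A_0$. As $n\to\infty$, both coefficients of $n\log(1/\varepsilon)$ tend to $1/\log\frac e{e-1}=2.18\ldots$

*Proof:* Apply Lemma 2.4 with $B$ the polytope of Theorem 2.1 in dimension $n-1$. The center of gravity of a pyramid lies on the segment from its apex to the center of gravity of its base. Each cut of Theorem 2.2 therefore extends to a central cut through the apex. In suitable fixed affine coordinates, each such cut transforms the pyramid by $\operatorname{diag}(\lambda\Pi,1)$. This proves the statements on volumes and inradii.

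If $r(A_k)>\varepsilon$, the interior of $A_k$ contains a ball of radius $\varepsilon$. The first $k$ cuts are valid answers for that ball, and none of the first $k$ iterates belongs to it. This gives the lower bound on the number of steps. The upper bound follows by comparing the volume of the ball with $\tilde c_n^{\,k}V[A_0]$. Q.E.D.

Some loss with respect to $\tilde c_n$ is unavoidable in each fixed dimension. To see this we use the equality case of Grünbaum's inequality [4, 5]: a central cut retains the fraction $\tilde c_n$ only if the body is the convex hull of a point and an $(n-1)$-dimensional base, the cut is parallel to the base, and the base is retained.

**Theorem 2.6:** For every $n\ge2$ there is $c_n'<\tilde c_n$ such that any two consecutive central cuts retain at most the fraction $(c_n')^2$ of the volume.

*Proof:* The fraction retained by two cuts is affinely invariant, and it is continuous in the body and the two unit normals. After an affine map the body lies between the unit ball and $n$ times that ball. By Blaschke's selection theorem, the maximum fraction is attained.

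If the first cut is extremal, the remaining frustum has two disjoint faces of dimension $n-1$. In the convex hull of a point and a base, any two such faces meet. So the second cut is not extremal. Q.E.D.

## 3. A specific polytope

Below, $c$ and $C$ denote positive absolute constants whose values may change, and $n$ is sufficiently large. A constant $\sigma\in(0,1/10]$ will be fixed in Lemma 3.1. Until then, $c$ and $C$ do not depend on $\sigma$. Put
$$K=\lfloor n^{1/23}\rfloor,\qquad N=K^5,\qquad d=n-N,\qquad W=\lfloor K^{1.01}\rfloor,\qquad \eta=K^{-\sigma/1000},$$
$$q=1-e^{\eta-1},\qquad p=q-\eta,\qquad \lambda=q^{1/d},\qquad L=2\eta^{-4}.$$
Then $1/2<p<q<2/3$, $L\le K^{0.01}$, and $K^{22}\le d\le K^{24}$.

**The box.** Write points of $R^n$ as $(y,z)\in R^d\times R^N$, and read the indices of $y$ modulo $d$. Let
$$b_i=\lambda^i\quad(0\le i<d),\qquad Q=\prod_i\,[0,b_i].$$
Consecutive $b_i$ differ by at most $1/d$, except for the jump from $b_{-1}=q/\lambda$ to $b_0=1$. Let $\Pi$ fix $z$ and act on $y$ by $(\Pi y)_i=y_{i-1}$. Then
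$$Q\cap\{y_0\le q\}=\lambda\Pi Q.\tag{3.1}$$
This identity survives intersection with any $\Pi$-invariant cone. Our task is to find a cone that moves coordinate $0$ of the center of gravity from $1/2$ to $q$.

**The weights.** For a continuous function $\varphi$ and $b\in[q,1]$, let $\nu(\varphi,b)$ be the probability measure on $[0,b]$ with density proportional to $e^{-\varphi}$. Let $m(\varphi,b)$ be its mean, and put
$$F(\varphi,b)=-\log\Big(\frac1b\int_0^be^{-\varphi}\Big).$$

Lemma 4.1 supplies a continuous path of convex functions
$$\psi_r(t)=\gamma_r(p-t)_++\beta_r(t-p)_+,\qquad 0\le r\le\ell,$$
with $\ell\le6\log(1/\eta)$ and $\psi_0=0$. Along this path $\nu(\psi_r,1)$ always gives mass $q$ to $[0,q]$, while its mean passes from $1/2$ to a value above $q$. For $|\tau|\le1/10$ define
$$\varphi_{r,\tau}(t)=\psi_r(t)+\tau(1+\beta_r)(t-p),\qquad t\in R.\tag{3.2}$$
This is a convex, piecewise linear, positively homogeneous function of $t-p$. By Lemma 4.1 ii) it is $L$-Lipschitz, and hence bounded by $L$ in absolute value on $[0,1]$.

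Fix $a\in[0,\ell]$. It will be chosen at the end, and all estimates are uniform in $a$. For integers $i$ set
$$r_i=\Big(a-\sigma\log\frac{\max(|i|,2K)}{2K}\Big)_+,\qquad \tau_i=\frac{\sigma\operatorname{sign}(i)}K\min\big(|i|,\,K,\,(W-|i|)_+\big),\tag{3.3}$$
and $\varphi_i=\varphi_{r_i,\tau_i}$. Since $e^{\ell/\sigma}\le K^{0.006}$, we have $r_i=0$ for $|i|\ge W/2$. Thus $\varphi_i=0$ for $|i|\ge W$. We transfer these sequences to indices modulo $d$ by using representatives of least absolute value. Define
$$\Phi_j(y)=\sum_i\varphi_{i-j}(y_i),\qquad \Phi=\max_j\Phi_j .$$

**The cone.** With $\mathbf 1=(1,\dots,1)$, put
$$w(y)=\frac{2\sum_iy_i}{\sum_ib_i},\qquad \tilde\Phi(y)=\Phi\big(y+p(1-w(y))\mathbf 1\big).$$
Each summand in $\tilde\Phi$ is a positively homogeneous function of a linear form $y_i-pw(y)$. So $\tilde\Phi$ is convex, piecewise linear, positively homogeneous, and invariant under cyclic shifts. Therefore
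$$\Gamma=\{(y,z):\ y\ge0,\ \ 3\|z\|_\infty\le w(y)-\tilde\Phi(y)/N\}$$
is a $\Pi$-invariant polyhedral cone. Our polytope is
$$A=\Gamma\cap(Q\times R^N).$$

On $Q$ we have
$$0\le w\le2,\qquad|\Phi|\le2WL\le2K^{1.02},\qquad|\tilde\Phi-\Phi|\le2WL\,|w-1|.\tag{3.4}$$
Hence $0\in A\subset[-1,1]^n$. The interior of $A$ is nonempty because $w=1$ at the center of $Q$. By (3.1),
$$A\cap\{y_0\le q\}=\lambda\Pi A.\tag{3.5}$$

By symmetry in $z$, the center of gravity of $A$ has the form $(\bar y,0)$. To locate $\bar y$, we show that the jump in the sides of the box keeps the maximizing index in $\Phi$ near $j=0$.

Let $\mu=\prod_i\nu(\varphi_i,b_i)$. This is the probability measure on $Q$ with density proportional to $e^{-\Phi_0}$.

**Lemma 3.1:** If $\sigma$ is a sufficiently small absolute constant, then
$$E_\mu(\Phi_j-\Phi_0)\le C-c\min(j^2/K,\,K)\qquad(|j|\le d/2).$$

*Proof:* First let $|j|\le2W$, and put $T(j)=\min(j^2/K,|j|)$. Apply Lemma 4.2 iv) in each coordinate, sum the errors by Lemma 4.3, and shift the index of summation. Since $F(0,b)=0$, we obtain
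$$E_\mu(\Phi_j-\Phi_0)\le\sum_{|i|<W}\big[F(\varphi_i,b_{i+j})-F(\varphi_i,b_i)\big]+C\sigma^2T(j).$$

In this sum, replace each side length by $1$ if its index is nonnegative and by $q$ if its index is negative. By Lemma 4.2 i), the total error is at most $CW^2/(\eta d)\le1$. With $J_i=F(\varphi_i,1)-F(\varphi_i,q)$, the sum becomes
$$\sum_{i=-j}^{-1}J_i\quad\text{if }j>0,\qquad\qquad-\sum_{i=0}^{|j|-1}J_i\quad\text{if }j<0.$$
By Lemma 4.2 ii), either expression is at most $-c\sum_{i=0}^{|j|-1}\tau_i$. Lemma 4.3 now gives
$$E_\mu(\Phi_j-\Phi_0)\le C-(c\sigma-C\sigma^2)\,T(j).$$
Fix $\sigma$ so that $c\sigma-C\sigma^2>0$. This proves the lemma for $|j|\le2W$.

If $2W\le|j|\le d/2$, the coordinates on which $\Phi_j$ depends are uniformly distributed under $\mu$. Their side lengths are within $W/d$ of $b_j$. Therefore
$$E_\mu\Phi_j=H(b_j)+O(LW^2/d),\qquad\text{where }H(b)=\sum_{|i|<W}\int_0^1\varphi_i(bt)\,dt .$$
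For $j=2W$ and $j=-2W$ this equals $H(1)$ and $H(q)$ respectively, up to an error of the same order. Since $H$ is convex and $b_j\in[q,1]$,
$$E_\mu\Phi_j\le\max(E_\mu\Phi_{2W},\,E_\mu\Phi_{-2W})+1,$$
and the first case applies. Q.E.D.

Let $\Psi=\max_{|j|\le K^{0.9}}\Phi_j$, and let $\pi$ be the probability measure on $Q$ with density proportional to $e^{-\Psi}$.

We shall use Hoeffding's inequality [6]. If $X$ is a sum of independent variables with values in intervals of lengths $l_i$, then for $t\ge0$,
$$\Pr(X-EX\ge t)\le\exp\Big(-2t^2\Big/\sum_i l_i^2\Big).$$

**Lemma 3.2:** For every $i$, $\ |\bar y_i-E_\pi y_i|\le K^{-2}$.

*Proof:* Under $\mu$, the difference $\Phi_j-\Phi_0$ is a sum of at most $4W$ independent terms, each with range of length at most $2L$. It exceeds its mean by $t$ with probability at most $\exp(-t^2/(8K^{1.03}))$. Lemma 3.1 and a union bound over $j$ give
$$\mu\{\Phi-\Phi_0\le2K^{0.55}\}\ge\tfrac12 .$$

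If $\Phi\ne\Psi$, then $\Phi_j>\Phi_0$ for some $|j|>K^{0.9}$. For such $j$ the mean of $\Phi_j-\Phi_0$ is at most $-cK^{0.8}$, so
$$\mu\{\Phi\ne\Psi\}\le d\exp(-cK^{0.57}).$$
As $\Phi_0\le\Psi\le\Phi$, it follows that
$$\frac{\int_Q|e^{-\Psi}-e^{-\Phi}|}{\int_Qe^{-\Psi}}\le\frac{\mu\{\Phi\ne\Psi\}}{E_\mu e^{\Phi_0-\Psi}}\le2d\exp(2K^{0.55}-cK^{0.57})\le K^{-3}.\tag{3.6}$$

The $y$-marginal of the uniform measure on $A$ has density proportional to
$$G=(w-\tilde\Phi/N)_+^N .$$
Where $|w-1|\le K^{-8}$, the bounds (3.4) give
$$\log G=-\Phi+O(NK^{-8}+K^{2.04}/N)=-\Phi+O(K^{-2.9}).$$

Under the uniform measure on $Q$, the function $w$ has mean $1$ and is a sum of $d$ independent terms with ranges of length at most $4/d$. Hence the set $|w-1|>K^{-8}$ occupies at most a fraction $2\exp(-K^6/8)$ of $Q$. On all of $Q$ we have $G\le3^N$ and $3^{-N}\le e^{-\Phi}\le3^N$. Since $N=K^5$, we conclude that
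$$\int_Q|G-e^{-\Phi}|\le CK^{-2.9}\int_Qe^{-\Phi}.$$

Together with (3.6), this shows that the marginal is within $CK^{-2.9}$ of $\pi$ in total variation. The lemma follows because $0\le y_i\le1$. Q.E.D.

**Lemma 3.3:** The center of gravity satisfies:

i) $|\bar y_i-m(\varphi_i,b_i)|\le K^{-0.08}$ for all $i$;

ii) $\bar y_i<\bar y_0$ for $1\le i\le K$.

*Proof:* i) The sequences (3.3) change by at most $1/K$ from one index to the next. By Lemma 4.2 iv), for $|j|\le K^{0.9}$ we have
$$|\varphi_{i-j}-\varphi_i|\le\delta:=CK^{-0.09}\quad\text{on }[0,1].$$
Fix all coordinates except $y_i$. Then $\Psi$ is within $\delta$ of $\varphi_i(y_i)$ plus a constant. So the conditional density of $y_i$ under $\pi$ is within a factor $e^{\pm2\delta}$ of the density of $\nu(\varphi_i,b_i)$. Averaging over the other coordinates and using Lemma 3.2 proves i).

ii) Put $\Delta=y_i-y_0$. For $y\in Q$ with $\Delta>0$, let $y'$ be obtained by exchanging $y_0$ and $y_i$. Then $y'\in Q$, because $b_i\le b_0$.

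Let $|j|\le K^{0.9}$. By (3.3), $r_{-j}=r_{i-j}=a$ and $\tau_{i-j}-\tau_{-j}\ge\sigma/K$. Hence
$$\Phi_j(y)-\Phi_j(y')=(\tau_{i-j}-\tau_{-j})(1+\beta_a)\Delta\ge\sigma\Delta/K .$$
Thus $\Psi(y')\le\Psi(y)-\sigma\Delta/K$. The exchange preserves Lebesgue measure, so
$$E_\pi(-\Delta)_+\ge E_\pi\big[\Delta_+e^{\sigma\Delta/K}\big],$$
and therefore
$$-E_\pi\Delta\ge\frac\sigma K\,(E_\pi\Delta_+)^2 .$$

By the proof of i) and Lemma 4.2 i), the conditional density of $y_0$ is at most $C/\eta$. Inequality (4.1) then gives
$$2E_\pi\Delta_+-E_\pi\Delta=E_\pi|\Delta|\ge c\eta .$$
So either $-E_\pi\Delta\ge c\eta/2$ or $E_\pi\Delta_+\ge c\eta/4$. In both cases $-E_\pi\Delta\ge c\eta^2/K>2K^{-2}$, and Lemma 3.2 proves ii). Q.E.D.

*Proof of Theorem 2.1:* The function $G$ is continuous in $(a,y)$, so $\bar y_0=\bar y_0(a)$ is continuous in $a$. Since $\varphi_0=\psi_a$ and $b_0=1$, Lemma 3.3 i) gives
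$$|\bar y_0(a)-m(\psi_a,1)|\le K^{-0.08}\qquad(0\le a\le\ell).$$
We have $m(\psi_0,1)=1/2$, and $m(\psi_\ell,1)\ge q+\eta^2/2$ by Lemma 4.1 iv). Also $K^{-0.08}=o(\eta^2)$. Hence $\bar y_0(0)<q<\bar y_0(\ell)$.

Choose $a$ to be the *smallest* solution of $\bar y_0(a)=q$. Then
$$m(\psi_r,1)\le q+K^{-0.08}\qquad(0\le r\le a).\tag{3.7}$$

By Lemma 3.3 ii), $\bar y_i<q$ for $1\le i\le K$. The remaining nonzero indices fall into three ranges.

1. If $K<i\le W-K$, then $\tau_i=\sigma$ and $r_i\le a$. Lemma 4.2 iii) and (3.7) give $m(\varphi_i,b_i)\le q+K^{-0.08}-c\eta$.
2. If $W-K<i\le d-W$, then $r_i=0$ and $\tau_i\ge0$. Hence $m(\varphi_i,b_i)\le1/2$.
3. If $d-W<i<d$, then $b_i\le q+W/d$. Lemma 4.2 i) gives $m(\varphi_i,b_i)\le q+W/d-c\eta$.

In each range, Lemma 3.3 i) yields $0\le\bar y_i<q$. This proves part i). Part ii) is (3.5). Finally,
$$\lambda^n=q\lambda^N\ge q-N/d\ge1-1/e-2\eta,$$
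which gives part iii) with $\kappa=\sigma/24000$. Q.E.D.

## 4. Convex weights on an interval

We keep the notation of Section 3. The first two lemmas require only that $\eta$ be smaller than an absolute constant. No constant $c$ or $C$ in this section depends on $\sigma$.

Write $P(\varphi)$ for the mass that $\nu(\varphi,1)$ gives to $[0,q]$. If a random variable $Y$ has density at most $M$, then $\Pr(|Y-t_0|>u)\ge1-2Mu$. Integrating in $u$ gives
$$E|Y-t_0|\ge\frac1{4M}\quad\text{for every }t_0,\qquad\text{and hence}\quad\operatorname{Var}Y\ge\frac1{16M^2}.\tag{4.1}$$

**Lemma 4.1:** There are a number $\ell\le6\log(1/\eta)$ and continuous nondecreasing functions $\gamma_r,\beta_r$ on $[0,\ell]$, with $\gamma_0=\beta_0=0$, such that $\psi_r(t)=\gamma_r(p-t)_++\beta_r(t-p)_+$ has the following properties:

i) $\log(1+\gamma_r)$ and $\log(1+\beta_r)$ are $1$-Lipschitz in $r$;

ii) $\gamma_r\le\eta^{-4}$, $\ 1+\beta_r\le1/\eta$, and $\beta_r\le4(1+\gamma_r)$;

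iii) $P(\psi_r)=q$;

iv) $m(\psi_\ell,1)\ge q+\eta^2/2$.

*Proof:* For $\psi(t)=\gamma(p-t)_++\beta(t-p)_+$ with $\gamma,\beta\ge0$, we have
$$\frac{P(\psi)}{1-P(\psi)}=\frac{e^{\beta\eta}\int_0^pe^{-\gamma u}du+\int_0^\eta e^{\beta u}du}{\int_0^{1-q}e^{-\beta u}du}.$$
This expression is strictly decreasing in $\gamma$, and it increases strictly to infinity in $\beta$. Also $P(0)=q$. So the equation $P(\psi)=q$ defines a continuous increasing function $\beta(\gamma)$ with $\beta(0)=0$. Parametrize its graph over $0\le\gamma\le\eta^{-4}$ by $r=\log(1+\gamma)+\log(1+\beta)$. This gives i) and iii).

Conditioned on $t\ge p$, the variable $t-p$ is a truncated exponential of rate $\beta$. Hence $e^{\eta-1}=1-q\le e^{-\beta\eta}$, that is,
$$\beta\le\beta_*:=(1-\eta)/\eta .$$
This also gives the bound on $\ell$. The mass of $[0,p]$ is less than $2/3$, so for $\beta>0$,
$$\frac1{2(1+\gamma)}\le\int_0^pe^{-\gamma u}du\le2\int_0^{1-p}e^{-\beta u}du\le\frac2\beta .$$
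This completes ii).

The mean of a truncated exponential decreases with its rate. So the conditional mean of $t$, given $t\ge p$, is at least
$$p+\frac1{\beta_*}-\frac{1-p}{e^{\beta_*(1-p)}-1}\ge q+\eta^2$$
for small $\eta$. When $\gamma=\eta^{-4}$, the mass of $[0,p]$ is at most $\eta^4\big/\int_0^\eta e^{-u/\eta}du\le2\eta^3$. Thus $m(\psi_\ell,1)\ge q+\eta^2-2\eta^3$, which proves iv). Q.E.D.

**Lemma 4.2:** Let $\varphi=\varphi_{r,\tau}$ be as in (3.2), and let $b\in[q,1]$.

i) The density of $\nu(\varphi,b)$ is at most $C/\eta$. The function $F(\varphi,\cdot)$ is $(C/\eta)$-Lipschitz on $[q,1]$, and $m(\varphi,b)\le b-c\eta$.

ii) The difference $F(\varphi,1)-F(\varphi,q)$ has the sign of $\tau$, and its absolute value is at least $c|\tau|$.

iii) If $\tau\ge0$, then $m(\varphi,b)\le m(\psi_r,1)-c\eta\tau$.

iv) Let $\hat\varphi=\varphi_{\hat r,\hat\tau}$ and $\omega=e^{|r-\hat r|}-1+|\tau-\hat\tau|$. Then $|\hat\varphi-\varphi|\le CL\omega$ on $[0,1]$, and
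$$\int(\hat\varphi-\varphi)\,d\nu(\varphi,b)\le F(\hat\varphi,b)-F(\varphi,b)+C\omega^2 .$$

*Proof:* By Lemma 4.1 ii), on $[0,1]$ we have
$$(1+\beta_r)|t-p|\le5(1+\psi_r),\qquad\text{so}\qquad\tfrac12(1+\psi_r)\le1+\varphi\le\tfrac32(1+\psi_r).\tag{4.2}$$
In particular $\varphi\ge-1$ on $[0,1]$. Also $\varphi\le1$ on the interval $[p,\,p+1/(3+3\beta_r)]\subset[0,1]$, which contains $[p,p+\eta/3]\subset[0,q]$. Hence the density of $\nu(\varphi,b)$ is at most $3e^2/\eta$. For $b=1$ it is at most $M=3e^2(1+\beta_r)$.

i) The derivative of $F(\varphi,b)$ in $b$ is $1/b$ minus the density at $b$. The bound on the mean follows from (4.1) with $t_0=b$.

ii) We have $F(\varphi,1)-F(\varphi,q)=\log(P/q)$, where $P=P(\varphi_{r,\tau})$ equals $q$ at $\tau=0$. With expectations taken under $\nu(\varphi,1)$,
$$\frac\partial{\partial\tau}\log\frac P{1-P}=(1+\beta_r)\big(E[t\mid t>q]-E[t\mid t\le q]\big)\ge(1+\beta_r)\,E|t-q|\ge\frac1{12e^2}.$$
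Since $1/2<q<2/3$ and $|\tau|\le1/10$, assertion ii) follows.

iii) Truncation lowers the mean, so $m(\varphi,b)\le m(\varphi,1)$. By (4.1),
$$\frac\partial{\partial\tau}m(\varphi_{r,\tau},1)=-(1+\beta_r)\operatorname{Var}t\le-\frac{1+\beta_r}{16M^2}\le-c\eta .$$

iv) Put $\epsilon=e^{|r-\hat r|}-1$. Lemma 4.1 i) gives $|\gamma_{\hat r}-\gamma_r|\le\epsilon(1+\gamma_r)$ and $|\beta_{\hat r}-\beta_r|\le\epsilon(1+\beta_r)$. Using (4.2), on $[0,1]$ we get
$$|\hat\varphi-\varphi|\le\big(\tfrac32\epsilon+5|\tau-\hat\tau|\big)(1+\psi_r)\le10\,\omega\,(1+\varphi).$$
This proves the first assertion. By symmetry the last bound holds with $\hat\varphi$ in place of $\varphi$ on the right. It therefore holds with any convex combination $\chi=(1-u)\varphi+u\hat\varphi$.

The function $\chi$ is convex and vanishes at $p$, so $\chi((t+p)/2)\le\chi(t)/2$. Consequently
$$\int_0^be^{-\chi/2}\le2\int_0^be^{-\chi}.$$
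Since $1+\chi\ge0$, we have $(1+\chi)^2\le8e^{(1+\chi)/2}$. Thus $\int(1+\chi)^2\,d\nu(\chi,b)\le16\sqrt e$, and the variance of $\hat\varphi-\varphi$ under $\nu(\chi,b)$ is at most $C\omega^2$.

The second derivative of $u\mapsto F(\chi,b)$ is minus this variance. Its first derivative at $u=0$ is $\int(\hat\varphi-\varphi)\,d\nu(\varphi,b)$. Taylor's formula completes the proof. Q.E.D.

The last lemma explains the logarithm in (3.3). The cost of shifting the sequences is of order $\sigma^2$, however large $a$ is, while the gain is of order $\sigma$.

**Lemma 4.3:** Let $r_i$ and $\tau_i$, for $i\in\mathbb Z$, be given by (3.3). For $|j|\le2W$ and $T(j)=\min(j^2/K,|j|)$,
$$\sum_i\Big(e^{|r_i-r_{i-j}|}-1+|\tau_i-\tau_{i-j}|\Big)^2\le C\sigma^2T(j),\qquad\sum_{i=0}^{|j|-1}\tau_i\ge\frac\sigma{16}T(j)-1 .$$

*Proof:* The sequence $\tau$ has total variation $4\sigma$, so $\sum_i|\tau_i-\tau_{i-j}|\le4\sigma|j|$. Each term is at most $\sigma\min(|j|/K,2)$. Hence the sum of their squares is at most $8\sigma^2T(j)$.

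Let $v_i=\max(|i|,2K)$ and $\xi_i=|j|/\min(v_i,v_{i-j})$. Then $|r_i-r_{i-j}|\le\sigma\log(1+\xi_i)$. Since $\sigma\le1/4$, convexity in the exponent gives
$$e^{|r_i-r_{i-j}|}-1\le4\sigma\big((1+\xi_i)^{1/4}-1\big)\le4\sigma\min(\xi_i,\xi_i^{1/4}).$$
The sum of the squares of these terms is at most
$$32\sigma^2\sum_i\min\Big(\frac{j^2}{v_i^2},\ \sqrt{\frac{|j|}{v_i}}\Big).$$
Using the first entry of the minimum for every $i$ bounds the last sum by $Cj^2/K$. Using the second entry for $|i|\le|j|$ and the first elsewhere bounds it by $C|j|$. This proves the first inequality.

If $|j|\le W-K$, at least half of the terms $\tau_1,\dots,\tau_{|j|}$ are at least $\sigma\min(|j|/(2K),1)$. Their sum is therefore at least $\sigma T(j)/4$. If $W-K<|j|\le2W$, the sum is at least $\sigma(W-K)/4\ge\sigma T(j)/16$. Removing the last term costs at most $1$. Q.E.D.
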